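# The Number of Commodities Needed by a Network Flow Formulation of the Capacitated Vehicle Routing Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the two-commodity formulation of the capacitated vehicle routing problem (CVRP), each edge carries two functions of the vehicle load: the load itself and the empty space. We ask how many such functions are needed to reach the bounds obtained by column generation. Consider $n$ customers with arbitrary demands, a free fleet of capacity $Q$, and arbitrary costs in $[0,c_{\max}]$. We describe a linear relaxation with

$$O\Big(\min\Big\{\varepsilon^{-1}\sqrt{\log(1/\varepsilon)\log(1/\delta)},\ \ \varepsilon^{-2}\log\log(1/\delta)\Big\}\Big)$$

commodities whose value is at least the $q$-route bound for capacity $(1+\varepsilon)Q$, minus $\delta n c_{\max}$. This number depends on neither $n$ nor $Q$. The construction extends to $ng$-routes. With a number of commodities logarithmic in the input length, it also accommodates a fixed fleet and arbitrary cuts on the edge variables. We prove that the displayed number is optimal, up to a constant factor, among cost-independent relaxations whose commodities are functions of the load and whose constraints are each local to one customer. Optimality holds for small $\varepsilon$ and $\delta\le\varepsilon^{20}$, outside the transition range $\log(1/\delta)=\varepsilon^{-2\pm o(1)}$.

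*Subject classifications:* programming, integer: commodity flow formulations; transportation: capacitated vehicle routing.

## Introduction

The capacitated vehicle routing problem (CVRP) asks for a cheapest set of routes that supply $n$ customers from a depot, using vehicles of capacity $Q$. Baldacci et al. (2004), building on Finke et al. (1984), formulate it with two commodities: the load of a vehicle and its empty space. Their linear programming (LP) relaxation has only $O(n^2)$ variables, but they observe that it is dominated by the set-partitioning relaxation.

Both commodities are functions of the load, and any other function of the load could be carried along the edges in the same way. Carrying the indicator functions of all $Q+1$ loads gives the capacity-indexed formulation, which attains the $q$-route bound. This raises a question that does not appear to have been studied: how many commodities are needed to approach that bound if they are chosen as well as possible?

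The related work falls into three groups.

(i) *Commodity flow formulations.* Gouveia (1995) shows that the one-commodity formulation of Gavish and Graves (1979) projects to multistar inequalities. Letchford and Salazar-González (2006) prove that the two-commodity formulation gives the same bound. Letchford and Salazar-González (2015) obtain stronger bounds with commodities indexed by customers, at the price of $O(n^3)$ variables.

(ii) *Route relaxations.* The $q$-routes of Christofides et al. (1981) and the $ng$-routes of Baldacci et al. (2011) respect the capacity but may repeat customers. Fukasawa et al. (2006) combine $q$-routes with cuts on the edge variables, and Letchford and Salazar-González (2019) study further pseudo-polynomial bounds. The standard explicit formulations of route relaxations have about $Q$ variables per arc (see Pessoa et al. 2008).

(iii) *Coarser load scales.* Rounding the demands, as in approximation schemes for constrained paths (Hassin 1992) and flows over time (Fleischer and Skutella 2007), leaves $O(n/\varepsilon)$ load levels per arc if an overload of $\varepsilon Q$ is accepted. The factor $n$ arises because rounding errors accumulate along a route. The closest work to ours is that of Mandal et al. (2024) and Yarkony et al. (2026), who aggregate load levels adaptively, in the spirit of Boland et al. (2017). Yarkony et al. prove finite convergence to the bound of the full network. These aggregations depend on the costs, and their small size is observed experimentally.

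This paper answers the question when an overload $\varepsilon Q$ and an error $\delta$ per customer are allowed. The number of commodities needed is independent of $n$ and $Q$. For fixed small $\varepsilon$, the best attainable error is *doubly* exponentially small in the number of commodities. Consequently, for an input of length $\ell$, the $O(n/\varepsilon)$ levels per arc given by rounding can be replaced by $O(\varepsilon^{-2}\log\ell)$ commodities at a loss of $2^{-\ell}$ in the guarantee. No triangle inequality is required. We also prove matching lower bounds on the number of commodities, for the class of relaxations defined in §1.3 and the parameter ranges of Theorem 2.

The construction adds noise to the load before rounding it. This device is known in signal processing as dithering (Schuchman 1964, Gray and Stockham 1993). We choose the noise so that rounding errors do not accumulate, however long the route.

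Section 1 defines the relaxations to be compared. The new formulation is given in §2, and its bound is analyzed in §3. Section 4 shows that fewer commodities do not suffice. Conclusions follow in §5, and the proofs are collected in the Appendix.

## 1. The CVRP and Its Relaxations

**Problem Description.** Let $E$ be the edge set of the complete graph on $V=\{0\}\cup V'$, where $0$ is the depot and $V'=\{1,\dots,n\}$. Edge costs satisfy $0\le c_{ij}\le c_{\max}$. The capacity $Q$ and the demands $q_i$ are integers with $1\le q_i\le Q$. A solution is a set of routes from the depot, each of load at most $Q$, that together visit every customer once. We write $\xi_{ij}$ for the number of times edge $\{i,j\}$ is used. The number of vehicles is free, and a fixed fleet is treated as a side constraint in §3.2.

### 1.1. The Two-Commodity Relaxation

Baldacci et al. (2004) duplicate the depot and attach flows $x_{ij}$ and $x_{ji}$ to each edge. Besides degree constraints, bounds and depot equations, their relaxation imposes

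$$x_{ij}+x_{ji}=Q\xi_{ij},\qquad x_{ij}\ge q_j\xi_{ij},\qquad \sum_j(x_{ji}-x_{ij})=2q_i .$$

When a vehicle travels from $i$ to $j$ with load $t$, these flows are $x_{ij}=t$ and $x_{ji}=Q-t$.

### 1.2. Route Relaxations

A *route network* $H$ is a digraph with arc set $\mathcal A$ whose vertices are the depot and a finite set $\mathcal N$ of *states*. Each state $v$ is labelled by a customer, whose demand is denoted by $q_v$. Adjacent states have different labels, and every state is joined to the depot in both directions.

An *$H$-route* is a walk that leaves the depot and ends on its first return. Its load is the sum of $q_v$ over its visits, counted with repetition. We require every sequence of distinct customers to be the label sequence of an $H$-route. The main examples are the following.

- One state per customer, with all arcs present, gives the *$q$-routes*.
- Given neighborhoods $N_i\ni i$ of size at most $b$, take the states $(i,\Pi)$ with $i\in\Pi\subseteq N_i$. Join $(i,\Pi)$ to $(j,(\Pi\cap N_j)\cup\{j\})$ whenever $j\notin\Pi$. This gives the *$ng$-routes*, with $O(2^bn)$ states and $O(2^bn^2)$ arcs.

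Consider the nonnegative combinations of $H$-routes of load at most $Q'$ in which every customer receives total visit weight 1. Let $\mathcal P_H(Q')\subset\mathbb R^E$ be the polytope of their edge vectors, and let $z_H(Q')=\min\{c\xi:\xi\in\mathcal P_H(Q')\}$. For $q$-routes we write $z_q(Q')$.

### 1.3. Commodity Relaxations

A *$k$-commodity relaxation* assigns to every arc $(i,j)$ of the complete digraph on $V$ an arbitrary map $f_{ij}:\{0,\dots,Q\}\to\mathbb R^k$. Its variables are $\zeta_{ij}\in\mathbb R$ and $y_{ij}\in\mathbb R^k$, and $\xi_{ij}=\zeta_{ij}+\zeta_{ji}$.

A CVRP solution with oriented routes is encoded as follows. If $(i,j)$ is traversed with $t$ units still to be delivered, then $(\zeta_{ij},y_{ij})=(1,f_{ij}(t))$. On unused arcs both variables vanish.

The relaxation may have any number of linear constraints, subject to two conditions:

1. Each constraint holds for the encodings of all solutions.
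2. Each constraint is *local*, that is, it involves only arcs incident to one customer.

The maps and constraints may depend on $n$, $q$ and $Q$, but not on the costs.

The relaxation of §1.1 is obtained with $f_{ij}(t)=(t,Q-t)$. Its depot equations follow from local constraints when the fleet size is a variable. Capacity-indexed models, and models with load buckets fixed in advance for each customer, also belong to this class. Formulations whose commodities record the identity of customers do not.

**Definition.** Let $k(\varepsilon,\delta)$ be the least $k$ such that, for all $n$, $q$ and $Q$, some $k$-commodity relaxation has value at least

$$z_q\big((1+\varepsilon)Q\big)-\delta n c_{\max} \tag{1}$$

for every cost vector.

## 2. A New $k$-Commodity Flow Formulation

Let $\beta$ be a stochastic matrix with rows $t=0,\dots,Q$ and $k$ columns. A vehicle with load $t$ carries the amount $\beta_{ta}$ of commodity $a$. As in the two-commodity formulation, which corresponds to the rows $(t/Q,\,1-t/Q)$, the total amount on board is constant.

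Let $y_e^a$ be the flow of commodity $a$ on arc $e\in\mathcal A$. For $0\le t\le Q-q_v$, let $p_{vt}$ indicate that state $v$ is left with load $t$. The relaxation is

$$(LF(H,\beta))\qquad\text{minimize }\ c\xi$$

subject to

$$\sum_{v\text{ labelled }i}\ \sum_t p_{vt}=1\qquad\forall i\in V', \tag{2}$$

$$\sum_{e\text{ entering }v}y^a_e=\sum_t\beta_{t+q_v,a}\,p_{vt}\qquad\forall v\in\mathcal N,\ \forall a, \tag{3}$$

$$\sum_{e\text{ leaving }v}y^a_e=\sum_t\beta_{ta}\,p_{vt}\qquad\forall v\in\mathcal N,\ \forall a, \tag{4}$$

$$y\ge0,\quad p\ge0. \tag{5}$$

Here $\xi_{ij}$ is the sum of $y^a_e$ over all commodities $a$ and all arcs $e$ whose ends are labelled $i$ and $j$, the depot having label $0$.

Every CVRP solution is feasible: represent its routes as $H$-routes and put $y^a_e=\beta_{ta}$ on an arc traversed with load $t$. Hence $LF(H,\beta)$ gives a valid lower bound for every $\beta$, and (2)–(5) can be appended to any integer formulation in the variables $\xi$. For the $q$-route network, eliminating the variables $p$ one customer at a time gives a $k$-commodity relaxation.

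The strength of the relaxation depends on how well *differences* of loads can be recovered from the commodities.

**Definition.** Let $Q'\ge Q$. The matrix $\beta$ is *$(Q',\eta)$-decodable* if there is a stochastic matrix $\alpha$, with $k$ rows and columns $0,\dots,\lfloor Q'\rfloor$, that has the following property. For all $0\le t<t'\le Q$ there are jointly distributed variables $S$ and $S'$, whose laws are rows $t$ and $t'$ of $\beta\alpha$, such that

$$\Pr[S'-S\ge t'-t]\ge1-\eta .$$

**Lemma 1.** *If $\beta$ is $(Q',\eta)$-decodable, then for every feasible $\xi$ of $LF(H,\beta)$ there is $\xi'\in\mathcal P_H(Q')$ with $\|\xi-\xi'\|_1\le6\eta n$.*

*Proof.* Given in the Appendix. □

## 3. The Lower Bound Given by the New Formulation

Let $X$ and $X'$ be independent random variables with the same even density $g$. For real $\tau$, define

$$Y_\tau=\lfloor\tau+X+\tfrac12\rfloor+X' .$$

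Here $\tau$ is a rescaled load, the rounded value names a commodity, and adding $X'$ decodes it. The next lemma says that every quantile of $Y_\tau$ advances almost as fast as $\tau$, despite the rounding.

**Lemma 2.** *Let $0<\varepsilon\le1$ and $\gamma=1+\varepsilon/3$. Suppose that either*

*(a) $g$ is Gaussian with variance $\pi^{-2}\ln(24/\varepsilon)$, or*

*(b) $g(y)$ is proportional to $\exp(-\cosh(\kappa y)/\kappa)$, where $\kappa=\varepsilon/48$.*

*Then $Y_{\tau+d}$ stochastically dominates $Y_\tau+d/\gamma$ for all $\tau$ and all $d\ge0$.*

*Proof.* Given in the Appendix. □

For $0<\varepsilon\le1/2$ and $0<\delta\le1/10$, put

$$K(\varepsilon,\delta)=\min\Big\{\varepsilon^{-1}\sqrt{\ln(1/\varepsilon)\ln(1/\delta)},\ \ \varepsilon^{-2}\ln\ln(1/\delta)\Big\}.$$

**Lemma 3.** *For every $Q$, $0<\varepsilon\le1/2$ and $0<\eta\le1/10$, there is a $((1+\varepsilon)Q,\eta)$-decodable matrix with $k=O(K(\varepsilon,\eta))$ columns. Its entries are rationals with $O(\log(k/\eta))$ bits.*

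*Proof.* Given in the Appendix. □

### 3.1. Comparison with the Route Relaxations

**Theorem 1.** *Let $0<\varepsilon\le1/2$ and $0<\delta\le1/10$. For all demands, every capacity and every route network $H$, there is a cost-independent LP relaxation of the CVRP with $k=O(K(\varepsilon,\delta))$ commodities and the following properties.*

*(a) Each of its feasible edge vectors is within $\ell_1$-distance $\delta n$ of $\mathcal P_H((1+\varepsilon)Q)$. Its value is therefore at least $z_H((1+\varepsilon)Q)-\delta nc_{\max}$.*

*(b) It has $k|\mathcal A|+O(n|\mathcal N|/\varepsilon)$ nonnegative variables and $2k|\mathcal N|+n$ equations.*

*Moreover, $k(\varepsilon,\delta)=O(K(\varepsilon,\delta))$.*

*Proof.* Given in the Appendix. □

The LP has $O(kn^2)$ variables for $q$-routes and $O(2^bkn^2)$ for $ng$-routes. For fixed $\varepsilon$, $\delta$ and $b$, this is the same order as the two-commodity formulation.

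### 3.2. Fixed Fleets and Valid Inequalities

Because $\delta$ enters only through $\log\log(1/\delta)$, it can be made small enough to absorb the dual multipliers of side constraints.

**Corollary 1.** *Let $0<\varepsilon\le1/2$, and let $\mathcal C$ be a system of rational linear constraints on $\xi$ that is satisfied by some CVRP solution. Let $\ell\ge2$ bound the encoding length of the instance and of each single constraint of $\mathcal C$. With $O(\varepsilon^{-2}\log\ell)$ commodities, the relaxation of Theorem 1 together with $\mathcal C$ has value at least*

$$\min\{c\xi:\ \xi\in\mathcal P_H((1+\varepsilon)Q),\ \xi\text{ satisfies }\mathcal C\}-2^{-\ell}.$$

*Proof.* Given in the Appendix. □

For example, $\mathcal C$ may consist of the fleet equation $\sum_j\xi_{0j}=2M$ and all rounded capacity constraints for the true capacity $Q$. The minimum is then a combined column-and-cut bound of the kind used by Fukasawa et al. (2006), with the overload allowed in the columns only.

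## 4. The Number of Commodities That Are Necessary

The two densities of Lemma 2 give different rates, and each is optimal in its own range.

**Theorem 2.** *Fix $0<\omega\le1$, and let $\varepsilon$ be sufficiently small in terms of $\omega$. With implied constants depending only on $\omega$:*

*(a) If $20\ln(1/\varepsilon)\le\ln(1/\delta)\le\varepsilon^{-2+\omega}$, then*
$$k(\varepsilon,\delta)=\Theta\big(\varepsilon^{-1}\sqrt{\log(1/\varepsilon)\log(1/\delta)}\big).$$

*(b) If $\ln(1/\delta)\ge\varepsilon^{-2-\omega}$, then*
$$k(\varepsilon,\delta)=\Theta\big(\varepsilon^{-2}\log\log(1/\delta)\big).$$

*The lower bounds hold even if (1) is required only for costs in $\{0,1,2,3,4\}$ that satisfy the triangle inequality.*

*Proof.* Given in the Appendix. □

The proof uses a long path of unit-demand customers with an optional heavy customer at each end. A strong relaxation must transmit along the path the information that both heavy customers cannot be served together. LP duality turns this requirement into a statement about rank.

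**Lemma 4.** *Let $\varepsilon\le1/100$, let $R$ be a positive integer, and put $m=\lfloor R/(20\varepsilon)\rfloor$. Suppose that $0<50m\delta\le1$. Then there are functions $w_1\le\dots\le w_{m-1}$ from $\mathbb Z$ to $[0,1]$, each equal to 1 for $v\le0$ and to 0 for $v\ge R$, such that the matrix*

$$W=\big(w_x(j+x)\big)_{1\le x<m,\ -2m\le j\le m}$$

*differs entrywise by at most $50m\delta$ from a matrix of rank at most $k(\varepsilon,\delta)+1$.*

*Proof.* Given in the Appendix. □

## 5. Conclusions

We replaced the load and the empty space of the two-commodity formulation by other functions of the load. A number of commodities independent of the instance then reaches the $q$-route and $ng$-route bounds, up to an overload $\varepsilon Q$ and an error $\delta$ per customer. For $q$-routes, we determined the order of the least such number in the two ranges of Theorem 2.

The results concern formulation size, and no computational claim is made. The constants are large, and very small $\delta$ requires coefficients of high precision. The comparison is with routes of capacity $(1+\varepsilon)Q$, whose bound can be noticeably weaker than that for capacity $Q$. Theorem 2 applies to the class of §1.3, not to all extended formulations. It leaves open the exact order of $k(\varepsilon,\delta)$ between its two ranges and for $\delta>\varepsilon^{20}$.

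## Appendix

**Proof of Lemma 1.** Let $(y,p)$ be feasible, and let $\alpha$ be as in the definition of decodability. We build a flow in a network whose vertices are the depot and the triples $(v,\mathrm{in},s)$ and $(v,\mathrm{out},s)$, for states $v$ and *levels* $s=0,\dots,\lfloor Q'\rfloor$.

For each arc $e=(u,v)$ of $H$ and each level $s$, send $\sum_a y^a_e\alpha_{as}$ from $(u,\mathrm{out},s)$ to $(v,\mathrm{in},s)$. If $u$ or $v$ is the depot, the depot vertex replaces the corresponding triple. By (3) and (4), the flow into $(v,\mathrm{in},s)$ is $\sum_tp_{vt}(\beta\alpha)_{t+q_v,s}$, and the flow out of $(v,\mathrm{out},s)$ is $\sum_tp_{vt}(\beta\alpha)_{ts}$.

For each $v$ and $t$, take the pair $(S,S')$ associated with $t$ and $t'=t+q_v$. Send $p_{vt}\Pr[S'=s',S=s]$ from $(v,\mathrm{in},s')$ to $(v,\mathrm{out},s)$. Call such an arc a *visit*, and call it *faulty* if $s'-s<q_v$. The resulting flow is a circulation. By (2), the visits to each customer have total weight 1, of which at most $\eta$ is faulty.

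Decompose the circulation into weighted directed cycles. The level is constant between consecutive visits, and it drops by at least $q_v$ at a nonfaulty visit. Hence every cycle contains the depot or a faulty visit. Moreover, a run of nonfaulty visits that is not interrupted by the depot has load at most $Q'$.

As in tour partitioning (Altinkemer and Gavish 1987), serve each faulty visit by a single-customer route, and join both ends of each maximal remaining run to the depot. This gives $H$-routes of load at most $Q'$ and preserves all visits. Their edge vector $\xi'$ therefore lies in $\mathcal P_H(Q')$. Each faulty visit removes at most two edges and adds at most four, so $\|\xi-\xi'\|_1\le6\eta n$. □

**Proof of Lemma 2.** Let $G$ be the distribution function of $g$, and put $\bar g(y)=\int_y^{y+1}g$. For $a\in\mathbb Z$, write $y_a=a-\frac12-\tau$ and $y'_a=\sigma-a$. Then

$$\Phi(\sigma,\tau):=\Pr[Y_\tau\le\sigma]=\sum_a\bar g(y_a)G(y'_a).$$

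The series and its derivatives converge locally uniformly. Differentiating, and shifting the summation index in the derivative with respect to $\tau$, gives

$$\Phi_\sigma=\sum_a\bar g(y_a)g(y'_a),\qquad-\Phi_\tau=\sum_ag(y_a)\bar g(y'_a). \tag{6}$$

It suffices to prove $\Phi_\sigma\le-\gamma\Phi_\tau$, because then $\Phi(\sigma+d/\gamma,\tau+d)$ is nonincreasing in $d$. Note that $y_a+y'_a=2\mu$ for all $a$, where $\mu=(\sigma-\tau-\frac12)/2$.

(A) *The Gaussian density.* Each expression in (6) is the sum, over a translate of $\mathbb Z$, of the same function

$$y\mapsto\int_0^1g(y)\,g(2\mu-y+u)\,du .$$

For fixed $u$, the integrand is a multiple of a Gaussian density in $y$ with half the variance of $g$. By Poisson summation, its sum over any translate of $\mathbb Z$ equals its integral up to a relative error of at most $2\sum_{l\ge1}(\varepsilon/24)^{l^2}\le\varepsilon/11$. The ratio of the two expressions is thus at most $(1+\varepsilon/11)/(1-\varepsilon/11)\le\gamma$.

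(B) *The second density.* Since $\Phi(-\sigma,-\tau)=1-\Phi(\sigma,\tau)$, we may assume $\sigma\ge\tau$, so that $\mu\ge-1/4$. Put $\phi(y)=\cosh(\kappa y)/\kappa$ and $\psi=g/\bar g$. Then

$$1/\psi(y)=\int_0^1e^{\phi(y)-\phi(y+u)}\,du,$$

so $\psi$ is nondecreasing by convexity of $\phi$.

We first bound the growth of $\psi$. Let $U$ have density $g(y+u)/\bar g(y)$ on $[0,1]$. Then

$$\psi'(y)/\psi(y)=\mathbb E[\phi'(y+U)-\phi'(y)]\le\kappa e^\kappa\cosh(\kappa y)\,\mathbb EU .$$

There are three cases.

- If $y\ge0$, integration by parts gives $\sinh(\kappa y)\,\mathbb EU\le\mathbb E[U\phi'(y+U)]=1-g(y+1)/\bar g(y)\le1$. Since $\cosh\le1+|\sinh|$, we get $\cosh(\kappa y)\,\mathbb EU\le2$.
- If $-1\le y<0$, the bound $\cosh(\kappa y)\,\mathbb EU\le2$ is immediate.
- If $y<-1$, then $1/\psi(y)\ge1+\frac12|\phi'(y+1)|\ge\frac12e^{-\kappa}\cosh(\kappa y)$, so $\psi'(y)\le2\kappa e^{2\kappa}$.

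In every case $\psi'\le3\kappa(1+\psi)$. As $e^{3\kappa}\le1+4\kappa$, it follows that

$$\psi(y+1)\le\psi(y)+4\kappa\,(1+\psi(y)). \tag{7}$$

Now let $Z$ take the values $z=y_a-\mu$ with probabilities proportional to $\theta(z)=\bar g(\mu+z)\,\bar g(\mu-z)$. By (6),

$$\frac{\Phi_\sigma}{-\Phi_\tau}=\frac{\mathbb E\,\psi(\mu-Z)}{\mathbb E\,\psi(\mu+Z)} .$$

The function $\bar g$ is log-concave, being a convolution of log-concave functions. So $\theta$ is even and log-concave.

Choose $u\in[0,1)$ such that $-Z-u$ and $Z$ take values in the same translate of $\mathbb Z$. Their likelihood ratio is proportional to $\theta(z+u)/\theta(z)$, which is nonincreasing. Hence $Z$ stochastically dominates $-Z-u$, and so $Z+1$ stochastically dominates $-Z$.

In particular, $\Pr[Z<-\frac12]\le\Pr[Z>-\frac12]$, so $\Pr[Z\ge-\frac12]\ge\frac12$. Also $\psi(-1)\ge g(-1)/g(0)\ge2/3$. Therefore $\mathbb E\,\psi(\mu+Z)\ge1/3$. Using the domination and (7), we conclude that

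$$\mathbb E\,\psi(\mu-Z)\le\mathbb E\,\psi(\mu+Z+1)\le(1+16\kappa)\,\mathbb E\,\psi(\mu+Z),$$

and $1+16\kappa=\gamma$. □

**Proof of Lemma 3.** Choose an integer $w\ge1$ with $\Pr[|X|>w]\le\eta/6$. For density (a), $w=O(\sqrt{\ln(1/\varepsilon)\ln(1/\eta)})$ suffices. For density (b), convexity gives $\phi(w+y)-\phi(y)\ge\phi(w)-\phi(0)$ for $y\ge0$. Hence

$$\Pr[|X|>w]\le\exp\big(-(\cosh(\kappa w)-1)/\kappa\big),$$

and $w=O(\varepsilon^{-1}\ln\ln(1/\eta))$ suffices. Use the density that gives the smaller $w$.

Put $L=\lceil8w/\varepsilon\rceil$ and $h=Q/L$. For a load $t$, define

$$a=\lfloor t/h+X+\tfrac12\rfloor,\qquad S_t=\lfloor\gamma h\,(a+X'+2w)\rfloor .$$

By Lemma 2, $S_{t'}$ stochastically dominates $S_t+(t'-t)$ for integers $t<t'$. The two variables can therefore be coupled so that $S_{t'}-S_t\ge t'-t$ always holds.

Now replace each of $X$ and $X'$ by 0 when its absolute value exceeds $w$. Then $a$ takes one of the $k=L+2w+1$ values $-w,\dots,L+w$. The decoded value lies between 0 and

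$$\gamma h(L+4w)\le(1+\varepsilon/3)(1+\varepsilon/2)Q\le(1+\varepsilon)Q.$$

Let $\alpha$ be the law of the decoded value given $a$. Let $\beta$ be the law of $a$ given $t$, with each row rounded to a probability vector with denominator $\lceil6k/\eta\rceil$.

The two truncations and the rounding each change the law of the decoded value by at most $\eta/6$ in total variation. Thus row $t$ of $\beta\alpha$ is within $\eta/2$ of the law of $S_t$. The coupling above then gives a coupling of rows $t$ and $t'$ that fails with probability at most $\eta$. Finally, $k=O(w/\varepsilon)=O(K(\varepsilon,\eta))$. □

**Proof of Theorem 1.** Lemmas 1 and 3, with $\eta=\delta/6$, give property (a) for $LF(H,\beta)$. Applied to the $q$-route network, this proves $k(\varepsilon,\delta)=O(K(\varepsilon,\delta))$.

To obtain (b) as well, first round the data. Put $u=\varepsilon Q/(3n)$, $\hat q_i=\lceil q_i/u\rceil$ and $\hat Q=\lfloor Q/u\rfloor+n=O(n/\varepsilon)$. A feasible CVRP route has at most $n$ customers, so its rounded load is at most $\hat Q$. The relaxation built for the rounded data is therefore valid for the original instance.

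Build it with $\varepsilon/2$ in place of $\varepsilon$. An $H$-route of rounded load at most $(1+\varepsilon/2)\hat Q$ has true load at most $u(1+\varepsilon/2)\hat Q\le(1+\varepsilon)Q$, so (a) still holds. There are $O(n/\varepsilon)$ variables $p_{vt}$ per state, which gives (b). □

**Proof of Corollary 1.** Let $\mathcal P=\mathcal P_H((1+\varepsilon)Q)$. Every vertex of $\mathcal P$ is the image of a basic solution of the $n$ visit equations. The visit and edge counts of a route are integers not exceeding $2Q+1$. Hence the vertices have encoding length polynomial in $\ell$, whatever $H$ is. A rational polytope with such vertices is described by inequalities of polynomial encoding length (Schrijver 1986, Theorem 10.2).

Write $\mathcal C$ as $A\xi\ge b$, and let $z^*$ be the minimum in the statement. By Carathéodory's theorem and Cramer's rule, that LP has an optimal dual solution with at most $|E|$ nonzero multipliers, each of polynomial encoding length. Let $\pi\ge0$ be the multipliers of $\mathcal C$, and put $c'=c-\pi A$. Then $\|c'\|_\infty\le2^{P(\ell)}$ for a universal polynomial $P$, and $c'\xi'+\pi b\ge z^*$ for all $\xi'\in\mathcal P$.

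If $\xi$ is feasible for the relaxation of Theorem 1 and satisfies $\mathcal C$, then

$$c\xi\ge c'\xi+\pi b\ge z^*-\delta n\,2^{P(\ell)} .$$

Take $\delta=2^{-\ell-P(\ell)}/(10n)$, for which $\log\log(1/\delta)=O(\log\ell)$. □

**Proof of Lemma 4.** Put $k=k(\varepsilon,\delta)$ and $Q=10m$. Then $m\ge5R$ and $(1+\varepsilon)Q<Q+R$.

(A) *The demands.* A *kit* consists of $5m+3$ customers:

- $m$ path customers of demand 1;
- customers $A$, $B$, $C$ of demands $2m+R$, $7m$, $5m$, respectively;
- $4m$ fillers of demands $1,\dots,4m$.

Partition the orthogonal projectors on $\mathbb R^{3m+1}$ into finitely many classes of diameter at most $\delta$ in operator norm. By Ramsey's theorem, there is an $n_0$ such that, whenever the pairs of an $n_0$-element set are colored with these classes, some $m$ elements have all their pairs of one color.

Take $2n_0$ kits, so that $n\le12n_0m$, and a $k$-commodity relaxation satisfying (1). For path customers $i<j$, let $L_{ij}$ be the span of the constant function and the components of $f_{ij}$, restricted to the loads $m,\dots,4m$. Color the pair by the class of the projector onto $L_{ij}$. By repeated extraction we find $n_0$ disjoint monochromatic directed paths of $m$ customers each. Complete each path to a *gadget* with its own $A$, $B$, $C$ and fillers.

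(B) *The costs.* In a gadget, number the path customers $1,\dots,m$, and call $\{1,\dots,m,A,B,C\}$ the *core*. Define reduced costs $\bar c$ on the core and the depot as follows:

- $\bar c=-1$ on $\{B,1\}$;
- $\bar c=0$ on the edges $\{x,x+1\}$, on $\{C,1\}$ and $\{m,A\}$, and on all edges within $\{0,A,B,C\}$;
- $\bar c=1$ on all other edges.

The cost of such an edge is $\bar c$ plus the number of its ends that lie in the core.

These costs satisfy the triangle inequality. A detour through a core customer $j$ changes the cost of $\{i,l\}$ by $\bar c_{ij}+\bar c_{jl}-\bar c_{il}+2$, which is nonnegative because only one edge has negative reduced cost. A detour through the depot changes it by $\bar c_{i0}+\bar c_{0l}-\bar c_{il}\ge0$.

Place all customers outside the cores at the depot, and measure distances between different cores through the depot. All costs then lie in $\{0,\dots,4\}$.

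(C) *The $q$-route bound.* Consider a $q$-route of load at most $(1+\varepsilon)Q$. At no change in cost, it splits into $q$-routes that each lie within one core. We claim that each such piece has nonnegative reduced cost.

This is clear if the piece avoids $B$. Otherwise, by the load limit, it visits $B$ once and avoids $C$. It then consists of two walks from the depot to $B$. If one of them had negative reduced cost, it would end with the edge $\{1,B\}$ and use only edges of reduced cost 0 before that. It would thus contain $A$, the whole path and $B$, whose demands total $Q+R$. This is impossible.

Since each core customer has degree 2, we obtain

$$z_q((1+\varepsilon)Q)\ge2(m+3)\,n_0. \tag{8}$$

(D) *Feasible points of the relaxation.* Fix a gadget. For $v\in I=\{-2m,\dots,2m\}$, define a solution $\mathcal S(v)$ with one long route. This route

1. starts with $B$ if $v\le0$, and with $C$ otherwise;
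2. visits $1,\dots,m$ in order;
3. visits $A$ if $v\ge R$;
4. ends with at most one filler, chosen so that the load on leaving customer $m$ is $v+2m$.

All other customers are served singly. The long route is feasible, and its load on arc $(x,x+1)$ is $v-x+3m$. The cost of $\mathcal S(v)$ within the gadget is $2(m+3)+\mathbf 1[v<R]-\mathbf 1[v\le0]$.

Write $\hat f_x=(1,f_{x,x+1})$. Let $s$ be the maximum of

$$\sum_{v\le0}\nu_1(v)-\sum_{v<R}\nu_m(v)$$

over nonnegative vectors $\nu_1,\dots,\nu_m$ on $I$ that satisfy $\sum_v\nu_m(v)=1$ and

$$\sum_v\big(\nu_x(v)-\nu_{x+1}(v)\big)\,\hat f_x(v-x+3m)=0,\qquad1\le x<m. \tag{9}$$

The first component of (9) makes every $\nu_x$ a probability vector.

Take an optimal choice. Associate $\nu_x$ with path customer $x$, $\nu_1$ with $B$ and $C$, and $\nu_m$ with $A$ and the fillers. Give the arcs at each customer the expected values of the encoding of $\mathcal S(v)$ under that customer's distribution.

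These assignments are consistent. On path arcs this is (9). Any other arc between two customers either has the same distribution at both ends or is never used. At each customer, the values are a convex combination of encodings of solutions, so every local constraint holds. The cost within the gadget is $2(m+3)-s$.

Do this in all gadgets, and serve the remaining customers singly at no cost. By (1) and (8), the values $s$ of the gadgets sum to at most $4\delta n\le48n_0m\delta$. Hence some gadget has $s\le48m\delta$.

(E) *Duality.* For that gadget, the dual of the LP in (D) provides vectors $\pi_x\in\mathbb R^{k+1}$ such that the functions $h_x(v)=\pi_x\cdot\hat f_x(v-x+3m)$ satisfy

$$\mathbf 1[v\le0]\le h_1(v)\le\dots\le h_{m-1}(v)\le\mathbf 1[v<R]+s\qquad\forall v\in I .$$

Let $w_x$ equal 1 for $v\le0$, $\min\{h_x,1\}$ for $0<v<R$, and 0 for $v\ge R$. These functions are nondecreasing in $x$, and $|w_x-h_x|\le s$ on $I$.

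The vector $(h_x(j+x))_{-2m\le j\le m}$ belongs to $L_{x,x+1}$ and has Euclidean norm at most $4\sqrt m$. Since the path is monochromatic, this vector is within $4\sqrt m\,\delta\le2m\delta$ of its projection onto $L_{12}$. These projections are the rows of a matrix of rank at most $k+1$, which differs from $W$ entrywise by at most $50m\delta$. □

**Proof of Theorem 2.** The upper bounds follow from Theorem 1. For the lower bounds, put $\lambda=\ln(1/\delta)$ and $k=k(\varepsilon,\delta)$. We apply Lemma 4, whose proof uses only the costs described in the theorem. The idea is to rescale $W$ exponentially so that many of its rows become concentrated on different columns. All estimates below are for sufficiently small $\varepsilon$.

(A) *Parameters.* We choose $R$, an integer $J$, and numbers $1\le\rho_0<\dots<\rho_{J+1}$ whose consecutive differences are at least $\Delta$.

In case (a), put $r=\lfloor(\omega/40)\ln(1/\varepsilon)\rfloor$ and $J_0=\lfloor\sqrt{\lambda/(400r)}\rfloor$. Since $r\le\lambda/800$, we have $J_0\ge1$. Take

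$$R=rJ_0,\qquad J=4J_0,\qquad\rho_i=1+4i,\qquad\Delta=4 .$$

Then $\rho_{J+1}\le\sqrt\lambda\le\varepsilon^{-1+\omega/2}$ and $\rho_JR\le17rJ_0^2\le\lambda/20$.

In case (b), take

$$R=\Big\lfloor\frac{\omega\ln\lambda}{19200\,\varepsilon}\Big\rfloor,\qquad J=16R,\qquad\rho_i=\frac{3}{50\varepsilon}(1+200\varepsilon)^i,\qquad\Delta=12 .$$

Here $(1+200\varepsilon)^J\le\lambda^{\omega/6}$ and $\varepsilon^{-2}\le\lambda^{1-\omega/3}$. Hence $\rho_JR\le\lambda^{1-\omega/6}\ln\lambda\le\lambda/20$.

In both cases $m=\lfloor R/(20\varepsilon)\rfloor$ has the order claimed for $k$, so it suffices to prove $k=\Omega(m)$. We have $R/(21\varepsilon)\le m\le\lambda e^{\lambda/20}$. It follows that

$$\frac{R\rho_{i+1}}{\rho_{i+1}-\rho_i}\le\frac m5\qquad(0\le i\le J), \tag{10}$$

$$800\,m^5\delta\,e^{2\rho_JR}<e^{-\lambda/2}. \tag{11}$$

In particular $50m\delta\le1$, so Lemma 4 applies.

(B) *Concentrated rows.* For $\rho\ge1$, let

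$$F_x(\rho)=\ln\sum_{v\in\mathbb Z}w_x(v)e^{\rho v}.$$

This function is convex in $\rho$ and nondecreasing in $x$, and $0\le F_x(\rho)\le\rho R$. Its derivative is the mean of $v$ under the weights $w_x(v)e^{\rho v}$, which lies in $[-1,R-1]$.

For each $x$, the slopes of $F_x$ over the intervals $[\rho_i,\rho_{i+1}]$ therefore increase by at most $R$ in total. So there is an $i\in\{1,\dots,J\}$ at which the increase, averaged over $x$, is at most $R/J$. Fix $\rho=\rho_i$, and let $d_x^-$ and $d_x^+$ be the slopes over $[\rho_{i-1},\rho_i]$ and $[\rho_i,\rho_{i+1}]$. Call $x$ *good* if $d^+_x-d^-_x\le4R/J$. At most $m/4$ indices are not good.

Define probability distributions $P_x(v)=w_x(v)e^{\rho v-F_x(\rho)}$. Let $T=(P_x(j+x))$, with the same index sets as $W$. Markov's inequality, applied to $e^{(\rho_{i\pm1}-\rho)v}$, gives

$$P_x\big(v\notin(d_x^--y,\ d_x^++y)\big)\le2e^{-\Delta y}\qquad(y>0). \tag{12}$$

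Thus a good row of $T$ is concentrated near the column $u_x=d_x^+-x$.

(C) *Separated rows.* Put $D_x=F_x(\rho_{i+1})/(\rho_{i+1}-\rho_i)$ and $e_x=x-D_x$. The sequence $D_x$ is nondecreasing and, by (10), lies in $[0,m/5]$. Hence $e_{x+1}\le e_x+1$ and $e_{m-1}-e_1\ge4m/5-2$. Since $F_x(\rho)$ is nondecreasing in $x$, we also have

$$u_x-u_{x'}\ge e_{x'}-e_x\qquad(x<x').$$

For each integer $p$ with $0\le p\le4m/5-2$, let $x(p)$ be the first index with $e_x\ge e_1+p$. Then $e_{x(p)}<e_1+p+1$. So $x(p)$ is strictly increasing in $p$, and

$$u_{x(p)}-u_{x(p')}>p'-p-1\qquad(p<p'). \tag{13}$$

At least $m/2$ of the indices $x(p)$ are good.

(D) *A rank criterion.* Suppose that some $N$ rows of $T$ form a matrix $T'$ with

$$\|a^{\mathsf T}T'\|_1\ge e^{-\lambda/4}\|a\|_1\qquad\forall a\in\mathbb R^N. \tag{14}$$

We claim that $k+1>N/2$.

The matrix $T'$ has at most $4m$ columns, so its $N$ singular values are at least $e^{-\lambda/4}/\sqrt{4m}$. By the Cauchy–Binet formula, it has an $N\times N$ minor of absolute value at least $(e^{-\lambda/4}/(4m))^N$.

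The corresponding minor of $W$ is obtained by multiplying by

$$\exp\Big(\sum_xF_x(\rho)-\rho\Big(\sum_xx+\sum_jj\Big)\Big),$$

where the sums run over the selected rows and columns. Some term of the determinant is nonzero, and every nonzero entry has $j+x<R$. Hence $\sum x+\sum j\le RN$. As $F_x\ge0$, the minor of $W$ has absolute value at least $(e^{-\lambda/4-\rho R}/(4m))^N$.

All singular values of this square submatrix of $W$ are at most $m$. If $k+1\le N/2$, then by Lemma 4 at least half of them are at most $m\cdot50m\delta$. The absolute value of the minor is then at most $(m\sqrt{50m\delta})^N$. Comparing the two estimates gives $e^{-\lambda/2}\le800m^5\delta e^{2\rho R}$, contrary to (11). This proves the claim.

(E) *Case (b).* Here $4R/J=1/4$. By (12) with $y=1/4$, a good row has mass at least $1-2e^{-3}>0.9$ on the columns in $(u_x-\frac12,\,u_x+\frac14)$. This interval contains only one column.

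Among the good indices $x(p)$, keep those for which $p$ has the more frequent parity. This leaves $N\ge m/4$ rows, and by (13) their dominant columns are distinct. Hence $\|a^{\mathsf T}T'\|_1\ge0.8\|a\|_1$, and (D) gives $k+1>m/8$.

(F) *Case (a).* Here $4R/J=r$. Put $\chi=8r\rho R/m$. By (A),

$$\chi\le168\,r\,\varepsilon^{\omega/2}\le168\,r\,e^{-20r}.$$

Call $x$ *steady* if $x+r<m$ and $F_{x+r}(\rho)-F_x(\rho)\le\chi$. These differences sum to at most $r\rho R$, so at most $m/8+r$ indices are not steady. At least $m/4$ of the indices $x(p)$ are therefore both good and steady. Keep those for which $p$ lies in the most frequent residue class modulo $5r$, and call them *anchors*.

To an anchor $x$ attach the block of rows $x,\dots,x+r-1$. The blocks are disjoint and contain $N\ge m/20$ rows in total.

Let $b_x$ be the restriction of $P_x$ to $(d_x^+-2r,\ d_x^++r)$. By (12), $\|P_x-b_x\|_1\le2e^{-4r}$. For a row $x'$ in the block, monotonicity and steadiness give $P_{x'}\ge e^{-\chi}P_x$, so $\|P_{x'}-P_x\|_1\le2\chi$. Replacing row $x'$ of $T$ by $(b_x(j+x'))_j$ thus changes it, in $\ell_1$-norm, by at most

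$$2e^{-4r}+2\chi\le2^{-4r-2}. \tag{15}$$

The new rows of a block are supported on the columns in $(u_x-3r,\ u_x+r)$. These intervals lie within the column range of $T$, and by (13) they are disjoint for different anchors.

Within one block, a linear combination of the new rows with coefficient vector $a$ is, up to a shift, the coefficient sequence of a product of two polynomials. One has coefficients $b_x$ and degree less than $3r$. The other has coefficients $a$, in reverse order, and degree less than $r$.

The Mahler measure $\mathrm M$ is multiplicative and satisfies $2^{-\deg h}\|h\|_1\le\mathrm M(h)\le\|h\|_1$ for every nonzero polynomial $h$ (Mahler 1960). The combination therefore has $\ell_1$-norm at least

$$2^{-4r}\|b_x\|_1\|a\|_1\ge2^{-4r-1}\|a\|_1 .$$

Summing over the blocks and subtracting the errors (15), we obtain

$$\|a^{\mathsf T}T'\|_1\ge2^{-4r-2}\|a\|_1\qquad\forall a\in\mathbb R^N.$$

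Since $r\le\lambda/800$, this implies (14). By (D), $k+1>m/40$. □
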